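\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{maintheorem}[theorem]{Main Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{identity}[theorem]{Identity}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Measy}{M_n^{\mathrm{easy}}}
\DeclareMathOperator{\sech}{sech}

\title{A Short Proof of the Convergence Rates of Expectation-Maximization\\
for Overspecified Mixed Linear Regression}
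\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mixture models are often fitted with more components than the data contain, and the Expectation-Maximization (EM) algorithm can then be very slow. Luo and Hashemi determined its rates for two-component mixed linear regression (2MLR) with no separation. At the population level, with the mixing weights updated, EM reaches accuracy $\epsilon$ in $\cO(\log(1/\epsilon))$ steps from any unbalanced start and in $\cO(\epsilon^{-2})$ steps from a balanced one. With $n$ samples in dimension $d$ and fixed weights of imbalance $\beta$, it reaches accuracy $\cO(|\beta|^{-1}(d/n)^{1/2})$ in $\cO(\beta^{-2}\log(n/d))$ steps, or $\cO((d/n)^{1/4})$ in $\cO((n/d)^{1/2})$ steps when the weights are nearly balanced. We give short proofs of both theorems. Gaussian integration by parts yields a contraction bound and a monotone quantity that keeps the weights from becoming balanced. Bernstein's inequality controls the sampling error, and one scalar recursion then gives all four rates. No special functions or numerically evaluated integrals are used. The proof also removes a $\log^3$ term from the required sample size, and a short further argument covers EM run on a single reused sample.
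\end{abstract}

\section{Introduction}\label{sec:intro}

Mixed linear regression (MLR) and Gaussian mixture models (GMM) describe data that come from several unlabeled sources. The number of sources is seldom known, so the fitted model is often \emph{overspecified}: it has components that the data do not need. The usual fitting method is the EM algorithm \citep{dlr}, which alternates between computing posterior label probabilities and refitting the parameters with them. Under overspecification its speed depends sharply on the mixing weights. \citet{lh} quantified this for symmetric 2MLR in two main theorems, one for population EM (their Theorem~5.1) and one for finite-sample EM (their Theorem~6.1). Their proofs occupy seven appendices. Our aim is to prove both theorems in full by a short and elementary route.

\subsection{Related Work}

The scheme of first analyzing population EM and then treating the sample as a perturbation is due to \citet{bwy}. \citet{dwivedi} applied it to the overspecified two-component GMM. For fixed weights they obtained contraction factors $1-\beta^2/2$ in the unbalanced case and $1-\Theta(\|\theta\|^2)$ in the balanced case. They also discussed mixtures of regressions, and proved fast convergence with unknown weights when the initial weights are far enough from balanced. \citet{wz} and \citet{wb} treated balanced and unbalanced GMM with arbitrarily weak separation. The latter showed that the sampling error scales as $\max(\|\theta\|,|\beta|)\sqrt{d/n}$ up to logarithms, and that faster contraction compensates for its growth in $|\beta|$. For 2MLR with balanced weights and low signal, \citet{khc} proved the accuracy $(d\log^2(n/\delta)/n)^{1/4}$ without sample splitting.

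The closest work is \citet{lh}, whose theorems we reprove. They allow an arbitrarily small initial imbalance, and their accuracy bounds have no factor $\log n$. Later papers study EM trajectories for 2MLR \citep{lh-structural}, the relation of EM to score matching \citep{lh-score}, and global convergence, without rates, for univariate GMM with free weights \citep{bb}. We know of no other proof of the two theorems in this generality.

Several of our ingredients are borrowed. Stein's identity is a standard tool for EM operators \citep[e.g.,][]{kyb}, and Fact~\ref{fact:drift} is a regression version of the two contraction bounds of \citet{dwivedi}. Concavity properties of the weight update were used for GMM by \citet{xhm} and \citet{wb}. From \citet{lh} we take the symmetrization \eqref{eq:sym}, the decomposition \eqref{eq:decomp}, and the telescoping of inverse squares, which they call variable separation. What we believe to be new is the first inequality of Proposition~\ref{prop:compare}, the monotone quantity it produces, and the combination of standard tools at the finite-sample level.

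\subsection{Technical Overview}

Section~\ref{sec:setup} fixes the model and notation, and Section~\ref{sec:em} bounds a single population update. Sections~\ref{sec:population} and~\ref{sec:finite} contain the two main theorems. Section~\ref{sec:extension} treats a reused sample and is not needed for the earlier sections. Complete proofs are in the Appendices. The argument is simpler than that of \citet{lh} in four places.
\begin{itemize}
\item \textbf{Contraction.} The original proof bounds integrals against a Bessel density by rational functions on a small interval, and enters that interval through a numerically evaluated initial phase. Fact~\ref{fact:drift} restricts one expectation to one event, and it applies after a single update.
\item \textbf{Persistence of the imbalance.} The main difficulty at the population level is to show that the weights do not converge to $(\frac12,\frac12)$. The original proof improves bounds on the two parameters in four alternating rounds. We exhibit a quantity that is monotone along every unbalanced trajectory (Proposition~\ref{prop:monotone}).
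\item \textbf{Statistical error.} The original proof uses a modified log-Sobolev inequality, moment bounds for heavy-tailed sums, and separate estimates along and orthogonal to the iterate. We allow a harmless additive error of order $d/n$, after which Bernstein's inequality suffices (Proposition~\ref{prop:error}).
\item \textbf{Iteration.} One scalar lemma (Lemma~\ref{lem:recursion}) replaces the separate population recursions and the four finite-sample cases.
\end{itemize}

\section{Problem Setup}\label{sec:setup}

The symmetric 2MLR model is
\[
y=(-1)^{z+1}\ip{\theta^*}{x}+\varepsilon ,
\]
where $x\sim\cN(0,I_d)$, $\varepsilon\sim\cN(0,\sigma^2)$ and the hidden label $z\in\{1,2\}$ are independent, and $\sigma$ is known. One fits a regression vector $\theta$ and label probabilities $\bm\pi=(\pi(1),\pi(2))$. Throughout, the model is overspecified with no separation: $\theta^*=0$. Dividing $y$ and $\theta$ by $\sigma$, we take $\sigma=1$, so that $y\sim\cN(0,1)$ is independent of $x$. We restore $\sigma$ only in the statements of the main theorems.

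\paragraph{Notations.}
We write $a\vee b$ and $a\wedge b$ for the maximum and minimum, $s_+=s\vee0$, and $\|\cdot\|$ for the Euclidean or operator norm. The average over $n$ independent observations $(x_i,y_i)$ is $\E_n$. The letter $C$ denotes universal constants. For $\delta\in(0,1)$ put
\[
D:=d\vee\log(1/\delta),\qquad \omega:=\sqrt{D/n}.
\]

\subsection{EM Updates}

Let $w:=yx$ and $\nu:=\frac12\log(\pi(1)/\pi(2))$. Population EM is the iteration $\theta_{t+1}=M(\theta_t,\nu_t)$, $\tanh\nu_{t+1}=N(\theta_t,\nu_t)$, where
\[
M(\theta,\nu):=\E[\tanh(\ip w\theta+\nu)\,w],\qquad N(\theta,\nu):=\E[\tanh(\ip w\theta+\nu)].
\]
Finite-sample EM with fixed mixing weights is the iteration $\theta_{t+1}=M_n(\theta_t,\nu_0)$, where
\[
M_n:=\Sigma_n^{-1}\Measy,\qquad \Sigma_n:=\E_n[xx^\top],\qquad \Measy(\theta,\nu):=\E_n[\tanh(\ip w\theta+\nu)\,w].
\]
\citet{lh} apply a deviation bound for a fixed $\theta$ at each update and add the failure probabilities. This corresponds to a fresh batch of $n$ observations per update, which is our convention in Section~\ref{sec:finite}. Section~\ref{sec:extension} proves the same rates when all updates share one batch.

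\subsection{Auxiliary Quantities}

The size of the regression vector and the imbalance of the weights are
\[
\alpha:=\|\theta\|,\qquad \beta:=\tanh\nu=\pi(1)-\pi(2),
\]
with values $\alpha_t,\beta_t$ at step $t$. Note that $|\beta|=\|\bm\pi-(\frac12,\frac12)\|_1$. All the update maps are odd in $(\theta,\nu)$, so in the proofs we take $\nu_0\ge0$. Degenerate weights correspond to $\nu=\infty$, with $\tanh(s+\infty)=1$.

Let $Y,G$ be independent standard Gaussians, and define
\[
X:=YG,\qquad f(a,\nu):=\E[\tanh(aG+\nu)].
\]
For a unit vector $u$, the variable $\ip wu$ has the law of $X$. We have $\E|X|=2/\pi$, $\E X^2=1$, $\E X^4=9$ and
\begin{equation}\label{eq:moments}
\E|X|^k\le(\E X^{2k})^{1/2}=\E G^{2k}=(2k-1)!!\le2^kk!\qquad(k\ge1).
\end{equation}

\section{Population EM Updates}\label{sec:em}

This section writes the regression update as multiplication by a scalar $\lambda$, and then bounds $\lambda$ in two ways. The proofs are in Appendix~\ref{app:em}.

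\begin{identity}[Scalar Form of the Updates]\label{id:stein}
We have $M(\theta,\nu)=\lambda\theta$ and $N(\theta,\nu)=\E[f(\alpha Y,\nu)]$, where
\[
\lambda=\lambda(\alpha,\nu):=\E[Y^2\sech^2(\alpha YG+\nu)]=\E[Y^2\,\partial_\nu f(\alpha Y,\nu)].
\]
\end{identity}

\begin{fact}[Contraction]\label{fact:drift}
Let $\nu\ge0$ and $\kappa_0:=\Prob(G\ge1)^2/18$. Then $\|M(\theta,\nu)\|\le\alpha\wedge\frac2\pi$, and
\[
\|M(\theta,\nu)\|\le\alpha-2\kappa_0\,\alpha(\alpha+\beta)^2\qquad\text{if }\alpha\le1 .
\]
\end{fact}

\begin{proposition}[Comparison of the Two Updates]\label{prop:compare}
For every $\theta$ and every $0<\nu<\infty$,
\[
\lambda(\alpha,\nu)\le\frac{N(\theta,\nu)}{\nu}\qquad\text{and}\qquad N(\theta,\nu)\ge\beta e^{-\alpha^2}.
\]
\end{proposition}

\begin{remark}
Along the iteration, the first inequality reads $\alpha_{t+1}/\beta_{t+1}\le\alpha_t/\nu_t$. Since $\nu_t>\beta_t$, each update shrinks the regression vector by a larger proportion than the imbalance. No smallness of $\alpha$ or $\beta$ is required.
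\end{remark}

\section{Population Level Analysis}\label{sec:population}

We now let the regression vector and the mixing weights evolve together. The proofs are in Appendix~\ref{app:population}.

\begin{maintheorem}[Population Rates; Theorem~5.1 of \citealp{lh}]\label{thm:population}
Let $\theta^*=0$ and $\epsilon\in(0,2/\pi]$. From any $\theta_0$, population EM satisfies $\|\theta_T\|/\sigma\le\epsilon$ in each of the following cases.

\smallskip\noindent
\emph{(unbalanced)} $\beta_0\ne0$ and $T\ge Cb^{-2}\log(1/\epsilon)$, where
\[
b:=\inf_t|\beta_t|\ \ge\ |\beta_0|\exp\Bigl(-\frac{3\|\theta_0\|^2}{\sigma^2\beta_0^2}\Bigr)>0 .
\]
\emph{(balanced)} $\beta_0=0$ and $T\ge C\epsilon^{-2}$.
\end{maintheorem}

\begin{remark}
As in the original theorem, the constant in the bound $\cO(\log(1/\epsilon))$ depends on the initial guess through $b^{-2}$. The bound $C\epsilon^{-2}$ in fact holds for every $\beta_0$.
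\end{remark}

\paragraph{Intuitive Explanation.}
Near the origin, one update lowers $\log\alpha$ by at least a multiple of $\beta^2$ and lowers $\log\beta$ by about $\alpha^2$ \citep[Proposition~4.4]{lh}. The imbalance therefore survives if $\sum_t\alpha_t^2$ is finite. The ratio $r=\alpha/\beta$ loses a fraction at least $\beta^2/3$ of its value per step. Hence $r^2$ drops by at least $r^2\beta^2/3=\alpha^2/3$, and the sum telescopes.

\paragraph{Proof Sketch.}
After one update $\alpha\le1$. Fact~\ref{fact:drift} then gives a recursion that decays like $t^{-1/2}$, and geometrically if $b>0$ (Lemma~\ref{lem:recursion}). The next proposition supplies the lower bound on $b$.

\begin{proposition}[A Monotone Quantity]\label{prop:monotone}
If $0<\beta_0<1$, then $0<\beta_t<1$ for all $t$, and $\beta_t\exp(-3\alpha_t^2/\beta_t^2)$ is nondecreasing in $t$.
\end{proposition}

\begin{remark}
This gives $\log(\beta_0/b)\le3\alpha_0^2/\beta_0^2$ for every unbalanced start. The original proof gives $\alpha_0^2/(300\beta_0^{20})$ when $\alpha_0<0.1$ and $\beta_0^2<2/5$. The new bound is the smaller one on that whole range, because $900(2/5)^9<1$.
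\end{remark}

\section{Finite-Sample Level Analysis}\label{sec:finite}

Here the weights stay fixed and each update uses $n$ fresh observations. The proofs are in Appendix~\ref{app:finite}.

\begin{maintheorem}[Finite-Sample Rates; Theorem~6.1 of \citealp{lh}]\label{thm:finite}
Let $\theta^*=0$ and $n\ge CD$, where $D=d\vee\log(1/\delta)$. Run finite-sample EM with fixed imbalance $\beta_0$ for $T$ steps from any $\theta_0$. With probability at least $1-T\delta$, both of the following hold.

\smallskip\noindent
\emph{(unbalanced rate)} If $\beta_0\ne0$ and $T\ge C\beta_0^{-2}\log(n/D)$, then $\|\theta_T\|/\sigma\le C|\beta_0|^{-1}(D/n)^{1/2}$.

\smallskip\noindent
\emph{(balanced rate)} If $T\ge C(n/D)^{1/2}$, then $\|\theta_T\|/\sigma\le C(D/n)^{1/4}$.
\end{maintheorem}

\begin{remark}
The original statement asserts the first bound for $|\beta_0|\gtrsim(D/n)^{1/4}$ and the second for $|\beta_0|\lesssim(D/n)^{1/4}$, the ranges in which each is the better one. It also assumes $n\gtrsim\log^3(1/\delta')$ and has failure probability $T(\delta+\delta')$. Theorem~\ref{thm:finite} implies it for every $\delta'$.
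\end{remark}

\paragraph{Intuitive Explanation.}
Up to constants, one update gains $\alpha(\alpha+\beta)^2$ from contraction and loses $\omega(\alpha+\beta)$ to sampling. The gain dominates until $\alpha(\alpha+\beta)$ is of order $\omega$, that is, until $\alpha$ is of order $\sqrt\omega\wedge(\omega/\beta)$. These are the two accuracies in the theorem.

\paragraph{Proof Sketch.}
Adding the following estimate to Fact~\ref{fact:drift} gives the population recursion with a perturbation, which Lemma~\ref{lem:recursion} also covers.

\begin{proposition}[Statistical Error]\label{prop:error}
Let $K_0:=200$ and $\omega\le1/K_0$. Fix $\theta$ and $\nu\ge0$, and put $\tau:=1\wedge(\alpha+\beta)$. With probability at least $1-\delta$,
\[
\|M_n(\theta,\nu)-M(\theta,\nu)\|\le K_0\,\omega(\tau+\omega).
\]
\end{proposition}

\begin{remark}
Proposition~6.4 of \citet{lh} has no term $\omega^2$. To avoid that term, they bound $\tanh$ by a linear function, which leads to summands with tails heavier than exponential. We use the linear bound for only two factors in each moment and $|\tanh|\le1$ for the rest. The extra term does not affect the rates, since $\alpha+\beta\ge\sqrt\omega$ until the final accuracy is reached.
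\end{remark}

\section{Discussion of an Extension: One Reused Sample}\label{sec:extension}

In practice all updates use the same observations. The iterates then depend on the sample, and a bound for fixed $\theta$ no longer applies. The rates are nevertheless unchanged.

\begin{theorem}[Rates without Sample Splitting]\label{thm:reuse}
Let $\theta^*=0$ and $n\ge CD$, and use the same $n$ observations in every update. With probability at least $1-\delta$, both conclusions of Theorem~\ref{thm:finite} hold simultaneously for all $\theta_0$, $\beta_0$ and $T$.
\end{theorem}

\begin{remark}
The proof (Appendix~\ref{app:extension}) does not compare $M_n$ with $M$. It derives the contraction directly from the first two moments of the empirical distribution, so no chaining is needed. Its Cauchy--Schwarz step is an elementary form of the co-coercivity of gradients of smooth convex functions \citep{bh}. At $\theta^*=0$ the theorem removes the factor $\log n$ from the accuracy of \citet{khc}, whose result also covers $\theta^*\ne0$.
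\end{remark}

\section{Conclusions}

Both main theorems of \citet{lh} follow from a contraction bound, a comparison between the two EM updates, Bernstein's inequality and a scalar recursion. We have not optimized the universal constants. We have also not revisited the other results of that paper, such as the sharp two-sided bounds on the balanced trajectory and the low-signal expansions. A natural question is whether Proposition~\ref{prop:monotone} has an empirical version, which could lead to finite-sample rates when the weights are updated too.

\begin{thebibliography}{99}\small

\bibitem[Baillon and Haddad(1977)]{bh}
J.-B. Baillon and G.~Haddad. Quelques propri\'et\'es des op\'erateurs angle-born\'es et $n$-cycliquement monotones. \emph{Israel Journal of Mathematics}, 26:137--150, 1977.

\bibitem[Balakrishnan et~al.(2017)]{bwy}
S.~Balakrishnan, M.~J. Wainwright, and B.~Yu. Statistical guarantees for the EM algorithm: From population to sample-based analysis. \emph{Annals of Statistics}, 45(1):77--120, 2017.

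\bibitem[Balanov and Bendory(2026)]{bb}
A.~Balanov and T.~Bendory. Global convergence of EM for univariate Gaussian mixtures with free weights. arXiv:2612.34252, 2026.

\bibitem[Boucheron et~al.(2013)]{blm}
S.~Boucheron, G.~Lugosi, and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.

\bibitem[Dempster et~al.(1977)]{dlr}
A.~P. Dempster, N.~M. Laird, and D.~B. Rubin. Maximum likelihood from incomplete data via the EM algorithm. \emph{Journal of the Royal Statistical Society B}, 39(1):1--38, 1977.

\bibitem[Dwivedi et~al.(2020)]{dwivedi}
R.~Dwivedi, N.~Ho, K.~Khamaru, M.~J. Wainwright, M.~I. Jordan, and B.~Yu. Singularity, misspecification and the convergence rate of EM. \emph{Annals of Statistics}, 48(6):3161--3182, 2020. arXiv:1810.00828.

\bibitem[Klusowski et~al.(2019)]{kyb}
J.~M. Klusowski, D.~Yang, and W.~D. Brinda. Estimating the coefficients of a mixture of two linear regressions by expectation maximization. \emph{IEEE Transactions on Information Theory}, 65(6), 2019. arXiv:1704.08231.

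\bibitem[Kwon et~al.(2021)]{khc}
J.~Kwon, N.~Ho, and C.~Caramanis. On the minimax optimality of the EM algorithm for learning two-component mixed linear regression. In \emph{AISTATS}, 2021. arXiv:2006.02601.

\bibitem[Luo and Hashemi(2025)]{lh-structural}
Z.~Luo and A.~Hashemi. Structural properties, cycloid trajectories and non-asymptotic guarantees of EM algorithm for mixed linear regression. arXiv:2511.04937, 2025.

\bibitem[Luo and Hashemi(2026a)]{lh}
Z.~Luo and A.~Hashemi. Characterizing evolution in expectation-maximization estimates for overspecified mixed linear regression. \emph{Transactions on Machine Learning Research}, 2026. arXiv:2508.10154.

\bibitem[Luo and Hashemi(2026b)]{lh-score}
Z.~Luo and A.~Hashemi. Connecting score matching, maximum likelihood, and expectation-maximization in mixed linear regression. arXiv:2609.05688, 2026.

\bibitem[Vershynin(2012)]{vershynin}
R.~Vershynin. Introduction to the non-asymptotic analysis of random matrices. In \emph{Compressed Sensing: Theory and Applications}, pages 210--268. Cambridge University Press, 2012.

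\bibitem[Weinberger and Bresler(2022)]{wb}
N.~Weinberger and G.~Bresler. The EM algorithm is adaptively-optimal for unbalanced symmetric Gaussian mixtures. \emph{Journal of Machine Learning Research}, 23, 2022. arXiv:2103.15653.

\bibitem[Wu and Zhou(2021)]{wz}
Y.~Wu and H.~H. Zhou. Randomly initialized EM algorithm for two-component Gaussian mixture achieves near optimality in $O(\sqrt n)$ iterations. \emph{Mathematical Statistics and Learning}, 4(3/4):143--220, 2021.

\bibitem[Xu et~al.(2018)]{xhm}
J.~Xu, D.~Hsu, and A.~Maleki. Benefits of over-parameterization with EM. In \emph{NeurIPS}, 2018.

\end{thebibliography}

\appendix
\section*{Appendices}

Appendix~\ref{app:lemmas} contains two general lemmas. Appendices~\ref{app:em}--\ref{app:finite} prove the main theorems, and Appendix~\ref{app:extension} proves the extension.

\section{Lemmas Used in the Proofs}\label{app:lemmas}

\subsection{A Scalar Recursion}

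\begin{lemma}\label{lem:recursion}
Let $0<\kappa\le1/16$, $K\ge1$, $A:=2K/\kappa$, $0\le\omega\le1/A$ and $0\le b\le1$. Let $t\ge1$, and suppose that $a_0,\dots,a_t\in[0,1]$ satisfy $a_{s+1}\le g(a_s)$ for $s<t$, where
\[
g(a):=a-2\kappa a(a+b)^2+K\omega(a+b+\omega).
\]
Then $a_t\le\sqrt{A\omega}\vee(\kappa t)^{-1/2}$. If $b>0$, then also $a_t\le(A\omega/b)\vee e^{-\kappa b^2t}$.
\end{lemma}

\begin{proof}
Let $\rho\ge0$ solve $\rho(\rho+b)=A\omega$. Then $\rho\le\sqrt{A\omega}\le1$ and $\rho b\le A\omega$, so we may assume $a_t>\rho$.

For $a\ge\rho$ we have $a(a+b)\ge A\omega$, and in particular $a+b\ge\sqrt{A\omega}\ge\omega$. Hence $K\omega(a+b+\omega)\le\kappa A\omega(a+b)\le\kappa a(a+b)^2$, and
\[
g(a)\le a\bigl(1-\kappa(a+b)^2\bigr)\le a\,e^{-\kappa(a+b)^2}\qquad(a\ge\rho).
\]
On $[0,1]$ we have $g'\ge1-16\kappa\ge0$, so $g(a)\le g(\rho)\le\rho$ for $a\le\rho$. The sequence therefore cannot leave $[0,\rho]$, and all of $a_0,\dots,a_t$ exceed $\rho$. For $s<t$ the last display gives
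\[
a_{s+1}\le a_se^{-\kappa b^2}\qquad\text{and}\qquad a_{s+1}^{-2}\ge a_s^{-2}e^{2\kappa a_s^2}\ge a_s^{-2}+2\kappa .
\]
Thus $a_t\le e^{-\kappa b^2t}$ and $a_t^{-2}\ge2\kappa t$.
\end{proof}

\subsection{Bernstein's Inequality on a Net}

We use two published results. The first is Bernstein's inequality \citep[Theorem~2.10]{blm}: if $\E|\xi|^k\le\frac{k!}2Vc^{k-2}$ for all integers $k\ge2$, then for $s>0$,
\[
\Prob\Bigl(|(\E_n-\E)\xi|>\sqrt{2Vs/n}+cs/n\Bigr)\le2e^{-s}.
\]
The second is that the unit sphere of $\R^d$ has a $\frac14$-net $U$ with at most $9^d$ points \citep[Lemma~5.2]{vershynin}. Comparing a maximizing unit vector with its nearest point in $U$ shows that every seminorm $q$ and every symmetric matrix $B$ satisfy
\begin{equation}\label{eq:net}
\max_{\|u\|=1}q(u)\le\tfrac43\max_{u\in U}q(u),\qquad \|B\|\le2\max_{u\in U}|\ip{Bu}u| .
\end{equation}

\begin{lemma}\label{lem:bernstein}
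Let $\xi_u$, $u\in U$, be functions of $(x,y)$ with $\E|\xi_u|^k\le2^kk!\,v^2h^{k-2}$ for all integers $k\ge2$. With probability at least $1-\delta/8$,
\[
\max_{u\in U}|(\E_n-\E)\xi_u|\le10v\omega+12h\omega^2 .
\]
\end{lemma}

\begin{proof}
Apply Bernstein's inequality with $V=8v^2$, $c=2h$ and $s=6D$. By a union bound, the failure probability is at most $2\cdot9^de^{-6D}\le2(9e^{-5})^D\delta\le\delta/8$.
\end{proof}

\section{Proofs for the Population EM Updates}\label{app:em}

Stein's identity, or Gaussian integration by parts, states that $\E[G\,h(G)]=\E[h'(G)]$ for smooth $h$ with $h$ and $h'$ bounded. All derivatives of $\tanh$ are bounded, which also justifies differentiating under the expectation.

\begin{proof}[Proof of Identity~\ref{id:stein}]
Condition on $y$ and apply Stein's identity to each coordinate of $x$. This gives
\[
\E[\tanh(y\ip x\theta+\nu)\,yx]=\E[y^2\sech^2(y\ip x\theta+\nu)]\,\theta .
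\]
The pair $(y,\ip x\theta)$ has the law of $(Y,\alpha G)$. Conditioning on $Y$ gives the two formulas involving $f$.
\end{proof}

\begin{proof}[Proof of Fact~\ref{fact:drift}]
We have $0\le\lambda\le\E Y^2=1$, and $\ip{M}{u}\le\E|\ip wu|=2/\pi$ for every unit vector $u$. This proves the first claim. For the second, keep only the event $\{Y\ge1,\ G\ge1\}$:
\[
1-\lambda=\E[Y^2\tanh^2(\alpha YG+\nu)]\ge\Prob(G\ge1)^2\tanh^2(\alpha+\nu)\ge2\kappa_0(\alpha+\beta)^2 .
\]
The last step uses $\nu\ge\beta$ and the inequality $\tanh s\ge s/3$ on $[0,2]$, which holds by concavity.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:compare}]
Average over $\pm G$ and use $\cosh(\nu+s)\cosh(\nu-s)=\cosh^2\nu+\sinh^2s$ to get
\begin{equation}\label{eq:sym}
f(a,\nu)=\E\Bigl[\frac{\tanh(\nu+aG)+\tanh(\nu-aG)}2\Bigr]=\E\Bigl[\frac{\beta}{1+(1-\beta^2)\sinh^2(aG)}\Bigr].
\end{equation}
So for each $\nu\ge0$, $f(a,\nu)$ is a nonincreasing function of $|a|$. We use this twice.

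First, Stein's identity gives $\partial_af=\E[G\tanh'(aG+\nu)]=a\,\partial_\nu^2f$. Hence $f(a,\cdot)$ is concave on $[0,\infty)$ for $a\ne0$, and so is $f(0,\cdot)=\tanh$. Since $f(a,0)=0$, it follows that $\nu\,\partial_\nu f\le f$.

Second, $(Y^2-1)\bigl(f(\alpha Y,\nu)-f(\alpha,\nu)\bigr)\le0$ pointwise. Taking expectations gives $\E[Y^2f(\alpha Y,\nu)]\le\E[f(\alpha Y,\nu)]$, an instance of Chebyshev's association inequality. Together,
\[
\nu\lambda=\E[Y^2\,\nu\,\partial_\nu f(\alpha Y,\nu)]\le\E[Y^2f(\alpha Y,\nu)]\le\E[f(\alpha Y,\nu)]=N .
\]

Finally, the last denominator in \eqref{eq:sym} is at most $\cosh^2(aG)\le e^{a^2G^2}$. By Jensen's inequality, $N\ge\beta\,\E e^{-\alpha^2X^2}\ge\beta e^{-\alpha^2}$.
\end{proof}

\section{Proofs for the Population Level Analysis}\label{app:population}

\begin{proof}[Proof of Proposition~\ref{prop:monotone}]
By Proposition~\ref{prop:compare} and induction, $1>\beta_{t+1}\ge\beta_te^{-\alpha_t^2}>0$. For $0<\beta<1$,
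\[
\frac\nu\beta=\sum_{k\ge0}\frac{\beta^{2k}}{2k+1}\ge\sum_{k\ge0}\Bigl(\frac{\beta^2}3\Bigr)^k=\frac1{1-\beta^2/3}.
\]
Put $r_t:=\alpha_t/\beta_t$. The first inequality of Proposition~\ref{prop:compare} gives $r_{t+1}\le\alpha_t/\nu_t\le r_t(1-\beta_t^2/3)$. Therefore
\[
r_{t+1}^2\le r_t^2(1-\beta_t^2/3)=r_t^2-\alpha_t^2/3,
\]
and
\[
\beta_{t+1}e^{-3r_{t+1}^2}\ge\beta_te^{-\alpha_t^2}\,e^{-3r_t^2+\alpha_t^2}=\beta_te^{-3r_t^2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:population}]
If $\beta_0=1$, then $\beta_t=1$ and $\theta_t=0$ for all $t\ge1$, and we are done. If $\beta_0=0$, then $\beta_t=0$ for all $t$ by \eqref{eq:sym}, and we put $b=0$. Otherwise Proposition~\ref{prop:monotone} gives $\beta_t\ge\beta_0e^{-3\alpha_0^2/\beta_0^2}$ for all $t$, which is the stated bound on $b$.

By Fact~\ref{fact:drift} and $\beta_t\ge b$, the sequence $a_s:=\alpha_{s+1}$ satisfies the hypotheses of Lemma~\ref{lem:recursion} with $\kappa=\kappa_0$, $K=1$ and $\omega=0$. Hence, for $T\ge2$,
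\[
\alpha_T\le\bigl(\kappa_0(T-1)\bigr)^{-1/2}\wedge e^{-\kappa_0b^2(T-1)} .
\]
This is at most $\epsilon$ once $T-1\ge\epsilon^{-2}/\kappa_0$ or, if $b>0$, once $T-1\ge\log(1/\epsilon)/(\kappa_0b^2)$. Since $\epsilon\le2/\pi$, the extra step is absorbed in $C$.
\end{proof}

\section{Proofs for the Finite-Sample Level Analysis}\label{app:finite}

\begin{proof}[Proof of Proposition~\ref{prop:error}]
Let $H:=\tanh(\ip w\theta+\nu)$. Since $|H|\le1\wedge(\beta+|\ip w\theta|)$, we have $(\E H^4)^{1/4}\le1\wedge(\beta+\sqrt3\,\alpha)\le2\tau$. For a unit vector $u$ and $k\ge2$, the Cauchy--Schwarz inequality and \eqref{eq:moments} give
\[
\E|H\ip wu|^k\le\E\bigl[H^2|\ip wu|^k\bigr]\le(2\tau)^2\,2^kk! .
\]
Apply Lemma~\ref{lem:bernstein} to $H\ip wu$ with $(v,h)=(2\tau,1)$, and to $\ip xu^2$ with $(v,h)=(1,1)$. By \eqref{eq:net}, each of the bounds
\begin{equation}\label{eq:two}
\|\Measy-M\|\le40\omega(\tau+\omega),\qquad\|\Sigma_n-I_d\|\le44\omega\le\tfrac12
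\end{equation}
fails with probability at most $\delta/8$. When both hold, $\|\Sigma_n^{-1}\|\le2$. Also $\|M\|\le\tau$ by Fact~\ref{fact:drift}. Therefore
\begin{equation}\label{eq:decomp}
M_n-M=\Sigma_n^{-1}\bigl[(\Measy-M)+(I_d-\Sigma_n)M\bigr]
\end{equation}
has norm at most $168\,\omega(\tau+\omega)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
Let $A:=2K_0/\kappa_0$ and $n\ge A^2D$, so that $\omega\le1/A$. Each batch is independent of the current iterate. Conditioning on that iterate and taking a union bound, the estimate of Proposition~\ref{prop:error} holds at all $T$ updates with probability at least $1-T\delta$. On this event, Fact~\ref{fact:drift} gives $\alpha_t\le2/\pi+2K_0\omega\le1$ for $1\le t\le T$, and
\[
\alpha_{t+1}\le\alpha_t-2\kappa_0\alpha_t(\alpha_t+\beta_0)^2+K_0\omega(\alpha_t+\beta_0+\omega)\qquad(1\le t<T).
\]
Apply Lemma~\ref{lem:recursion} to $a_s:=\alpha_{s+1}$ with $b=\beta_0$. It gives
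\[
\alpha_T\le\sqrt{A\omega}\quad\text{if }T-1\ge\frac1{\kappa_0\omega},\qquad\qquad
\alpha_T\le\frac{A\omega}{\beta_0}\quad\text{if }\beta_0>0\text{ and }T-1\ge\frac{\log(1/\omega)}{\kappa_0\beta_0^2}.
\]
Since $\omega=(D/n)^{1/2}$, these are the two claims.
\end{proof}

\section{Proof for the Extension to One Reused Sample}\label{app:extension}

\begin{proof}[Proof of Theorem~\ref{thm:reuse}]
By hypothesis we may take $\omega$ below any fixed universal constant. Split $w=w'+w''$, where $w':=w\,\mathbf 1\{\omega y^2\le1\}$.

\smallskip\noindent
\textbf{Step 1: an event that does not involve $\theta$ or $\nu$.}
Markov's inequality gives $\Prob(\omega y^2>1)\le\omega^4\E y^8=105\omega^4$. For a unit vector $u$, \eqref{eq:moments} and the Cauchy--Schwarz inequality then give
\begin{align*}
\E|\ip{w'}u|^k&\le2^kk!&&(k\ge1),\\
\E|\ip{w''}u|^k&\le\Prob(\omega y^2>1)^{1/2}\,2^kk!\le11\omega^2\,2^kk!&&(k\ge1),\\
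\E\ip{w'}u^{2k}&\le\omega^{2-k}\,\E y^4\,\E G^{2k}\le3\omega^{2-k}\,2^kk!&&(k\ge2).
\end{align*}
Apply Lemma~\ref{lem:bernstein} to $\ip{w'}u$ and $|\ip{w'}u|$ with $(v,h)=(1,1)$, to $|\ip{w''}u|$ with $(\sqrt{11}\,\omega,1)$, and to $\ip{w'}u^2$ with $(\sqrt3,1/\omega)$. The corresponding means satisfy $\E w'=0$, $\E|\ip{w''}u|\le22\omega^2$, $\E|\ip{w'}u|=2/\pi-\E|\ip{w''}u|$ and $\E[w'w'^\top]\preceq I_d$. Use also \eqref{eq:net} and the second bound in \eqref{eq:two}. With probability at least $1-\delta$ we obtain, for all unit vectors $u$,
\[
\|\Sigma_n^{-1}\|\le1+C\omega,\quad\|\E_nw'\|\le C\omega,\quad\E_n|\ip{w''}u|\le C\omega^2,\quad\E_n\ip{w'}u^2\le L:=1+C\omega,
\]
and the seminorm $q(u):=\E_n|\ip{w'}u|$ is within $C\omega$ of $2/\pi$ on $U$. In particular $0.62\le q\le0.66$ on $U$. On the whole unit sphere, \eqref{eq:net} gives $q\le0.88$, and hence $q\ge0.62-0.88/4=0.4$. The rest of the proof is deterministic.

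\smallskip\noindent
\textbf{Step 2: contraction for all $\theta$ and $\nu\ge0$.}
Since $|\tanh|\le1$, we have $\|M_n(\theta,\nu)\|\le(1+C\omega)(0.88+C\omega^2)\le1$. Now let $\alpha\le1$, and put $S:=\ip{w'}\theta$ and $\varphi(s):=\tanh(s+\nu)-\beta$. Then
\begin{equation}\label{eq:split}
\Measy=\E_n[\varphi(S)w']+\beta\,\E_nw'+\E_n[\tanh(\ip w\theta+\nu)w''],
\end{equation}
and the last two terms together have norm at most $C\omega(\beta+\omega)$.

For $s\ge0$ define
\[
\psi(s):=s\bigl(s-\varphi(s)\bigr)=s\int_0^s\tanh^2(r+\nu)\,\mathrm dr .
\]
This function is nondecreasing and convex, being a product of two nonnegative, nondecreasing, convex functions. Since $\varphi(s)$ lies between $0$ and $s$, we have $\varphi(s)^2\le s^2-\psi(s_+)$ for all real $s$. By Step~1,
\[
\E_nS_+=\tfrac12\bigl(\E_n|S|+\E_nS\bigr)\ge(0.2-C\omega)\alpha\ge\alpha/6 .
\]
Apply Jensen's inequality, keep the upper half of the range of integration, and use $\nu\ge\beta$ and $\tanh s\ge s/3$ on $[0,2]$. With $\kappa_1:=10^{-6}$,
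\[
\E_n\psi(S_+)\ge\psi(\alpha/6)\ge\frac{\alpha^2}{72}\tanh^2\Bigl(\frac\alpha{12}+\nu\Bigr)\ge\frac{\alpha^2}{72}\Bigl(\frac{\alpha+\beta}{36}\Bigr)^2\ge4\kappa_1\alpha^2(\alpha+\beta)^2 .
\]
Thus $\E_n\varphi(S)^2\le\alpha^2\bigl(L-4\kappa_1(\alpha+\beta)^2\bigr)$. The Cauchy--Schwarz and arithmetic--geometric mean inequalities give
\[
\|\E_n[\varphi(S)w']\|\le\sqrt{L\,\E_n\varphi(S)^2}\le\alpha\bigl(L-2\kappa_1(\alpha+\beta)^2\bigr).
\]
Insert this in \eqref{eq:split} and multiply by $\|\Sigma_n^{-1}\|\le1+C\omega$. For a universal $K_1\ge1$,
\[
\|M_n(\theta,\nu)\|\le\alpha-2\kappa_1\alpha(\alpha+\beta)^2+K_1\omega(\alpha+\beta+\omega).
\]
Lemma~\ref{lem:recursion} now finishes the proof exactly as in Appendix~\ref{app:finite}, with $(\kappa_1,K_1)$ in place of $(\kappa_0,K_0)$.
\end{proof}

\end{document}
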